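# Kernelized Dynamic Regret Is Exactly Minimax for Quadratic Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobsen, Rudi, Orabona and Cesa-Bianchi reduce dynamic regret to static regret in a Reproducing Kernel Hilbert Space (RKHS), and design a kernel that attains the optimal path-length rate up to logarithmic factors. We ask whether the best kernel for path-length is the exact solution of some other problem, and show that it is. For every horizon $T$ and dimension $d\ge T$, the best guarantee a kernel can give against comparators of unit path-length *equals* the minimax regret, over all algorithms, against the much larger class of comparators of unit quadratic variation. The common value is $\gamma_{\rm F}\sqrt T$, where $\gamma_{\rm F}=\frac1\pi\ln T+O(1)$ is the factorization norm studied in private continual counting. More generally, the reduction is lossless for $p$-variation when $p\ge2$, and loses a factor of order $\ln T$ when $p<2$. We determine the sharp constant for every $p\ge2$, and attain it for $p=2$ without knowing the horizon or the comparator. We also obtain sharp constants for curved losses and for random-walk comparators.

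## 1 Introduction

In *Online Convex Optimization*, a learner plays $w_t\in\mathbb R^d$ on round $t$ and then sees a convex loss $\ell_t$. Its *dynamic regret* against a sequence $u=(u_1,\dots,u_T)$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big).$$
The usual measures of difficulty are the radius $M=\max_t\|u_t\|$ and the *path-length* $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. For 1-Lipschitz losses, tuned projected gradient descent has regret at most $\sqrt{(M^2+2MP_T)T}$, and this order is optimal [2, 3].

Jacobsen et al. [1] regard $u$ as one function in an RKHS $\mathcal H$ with kernel $k$, and obtain bounds of order $\|u\|_{\mathcal H}\sqrt{\sum_tk(t,t)}$. They recover the path-length rate from a translation-invariant kernel with spectral density close to $1/|\omega|$. The kernel costs them a factor $\ln T\ln\ln T$. We ask what the learner receives in exchange:

> *Is there a class of comparators for which the best path-length kernel is the best possible algorithm?*

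To state the answer, set $u_0=0$ and define the *$p$-variation*
$$V_p(u)=\max_{0\le t_0<\dots<t_m\le T}\Big(\sum_{i=1}^m\|u_{t_i}-u_{t_{i-1}}\|^p\Big)^{1/p}.$$
Thus $V_1=\|u_1\|+P_T$ is the path-length measured from the origin. We call $V_2$ the *quadratic variation*. It satisfies $V_2^2\le M^2+2MP_T$ and can be far smaller. For example, $u_t=(e_1+\dots+e_t)/\sqrt T$ has $V_2=M=1$ but $P_T\approx\sqrt T$.

**Contributions.** We show that the optimal kernel for $V_1$ is automatically minimax optimal for $V_2$, with no loss even in lower-order terms (Theorem 1). The table gives the resulting picture for the class $\{V_p\le1\}$ when $d\ge T$. The constant $\kappa_p$ is explicit.

| | $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| Minimax regret | $\Theta_p(\sqrt T)$ | $\gamma_{\rm F}\sqrt T$ | $(\kappa_p+o(1))T^{1-1/p}$ |
| Best kernel guarantee | $\gamma_{\rm F}\sqrt T$ | $\gamma_{\rm F}\sqrt T$ | equal to the minimax regret |

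The leading constants persist whenever $d/\ln T\to\infty$, and the logarithm at $p=2$ is necessary already for $d=1$.

We then give a horizon-free, parameter-free algorithm with regret $(\frac1\pi+o(1))V_2(u)\sqrt T\ln T$ (Theorem 2). For curved losses, the best path-length kernel again matches the minimax regret for $V_2$ to leading order (Theorem 4). This rules out the kernel with a $T^{1/3}$ guarantee sought in [1]. Finally, against martingale comparators $V_2^2$ can be replaced by the squared path-length, with the same sharp constant (Theorem 5).

**Related Works.** Besides [1], the closest works are the Haar-wavelet methods of Zhang et al. [4] and of Jacobsen and Orabona [5]. The latter prove that squared path-length bounds are impossible in the worst case, and give a bound through squared differences of local averages. Their measure is at most $V_2^2$ at each scale, so their results imply regret $O(V_2\sqrt T\ln^{3/2}T)$, or $O(V_2\sqrt T\ln T)$ with tuning. The *order* of our tuned upper bound is therefore implicit in [5]. Chaining gives related rates for Hölder classes [6]. The exact values, the identity between the two problems, and the removal of the tuning cost are, to our knowledge, new. Exact minimax values were previously known for static regret [7, 8], and for squared loss with a quadratic penalty on the comparator [9].

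The threshold $p=2$ recalls the theory of linear estimation over $\ell_p$ bodies [10], although Example 1 shows that an additional argument is needed here. Linear forecasters are known to miss the $T^{1/3}$ rate [11].

From differential privacy we borrow the duality for optimal factorizations [12, 13], the square-root factorization [14, 15], and estimates of $\gamma_{\rm F}$ [16, 17]. Andersson et al. [18] prove a sensitivity bound that amounts to Proposition 1 for integer sequences, with $V_2^2$ replaced by the larger quantity range $\times$ path-length. Green kernels and their stability under square roots come from the theory of Dirichlet forms [19].

## 2 Preliminaries

**Notations.** Vector norms are Euclidean. Except in Section 5, the losses are convex and 1-Lipschitz on $\mathbb R^d$, and $g_t\in\partial\ell_t(w_t)$. We identify $u$ with the $T\times d$ matrix with rows $u_t$, and write $\|u\|_*$ for its nuclear norm. Let $\mathcal U_p=\{u:V_p(u)\le1\}$. These sets increase with $p$, and other radii follow by scaling. We write $\xi=(\xi_1,\dots,\xi_T)$ for independent uniform signs.

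**The counting matrix.** Let $A=A_T$ be the $T\times T$ lower-triangular all-ones matrix. Its column $a_j$ is the unit step at time $j$. Define
$$\gamma_{\rm F}=\min_{A=BC}\ T^{-1/2}\,\|B\|_F\max_j\|Ce_j\|.$$
The difference $\gamma_{\rm F}-\frac1\pi\ln T$ lies between $0.701$ and $0.748$ up to $o(1)$ [16], and this gap was recently closed [17]. The singular values of $A$ are
$$\sigma_i=\Big(2\sin\tfrac{(2i-1)\pi}{4T+2}\Big)^{-1}\ge\frac{T}{\pi i},\qquad\text{so}\qquad\|A\|_*\ge\frac T\pi\ln T.\tag{1}$$

**Kernel guarantees.** Let $K=(k(s,t))_{s,t\le T}\succ0$. The smallest squared RKHS norm of a function interpolating $u$ is $\|u\|_K^2=\operatorname{Tr}(u^\top K^{-1}u)$. *Kernel gradient descent* plays $w_t=-\sum_{s<t}K_{st}g_s$ and satisfies
$$R_T(u)\le\tfrac12\|u\|_K^2+\tfrac12\operatorname{Tr}K.\tag{2}$$
Indeed, $\sum_t\langle g_t,w_t\rangle=\frac12\sum_tK_{tt}\|g_t\|^2-\frac12\operatorname{Tr}(g^\top Kg)$, while $-\sum_t\langle g_t,u_t\rangle\le\frac12\operatorname{Tr}(g^\top Kg)+\frac12\|u\|_K^2$.

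A *kernel guarantee* is a pair $(K,\psi)$, with $\psi$ concave and nondecreasing, such that some algorithm has $R_T(u)\le\psi(\|u\|_K^2)$ for all losses and all $u$. The algorithm may be arbitrary. The worst-case bounds in Sections 4 and 5 of [1] are of this type. For a compact class $\mathcal U$, we compare
$$\mathrm{Val}(\mathcal U)=\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \sup_{u\in\mathcal U}R_T(u),\qquad \mathrm{Ker}(\mathcal U)=\inf_{(K,\psi)}\ \sup_{u\in\mathcal U}\psi(\|u\|_K^2).$$
By definition, $\mathrm{Val}\le\mathrm{Ker}$.

## 3 The Exact Value of the Reduction

**Theorem 1.** *Let $T\ge1$.*

1. *For every $d\ge1$ and $1\le p\le2$, $\ \mathrm{Ker}(\mathcal U_p)=\gamma_{\rm F}\sqrt T$.*
2. *For $d\ge T$ and $p\ge2$, $\ \mathrm{Val}(\mathcal U_p)=\mathrm{Ker}(\mathcal U_p)=\max_{u\in\mathcal U_p}\|u\|_*$.*

*In particular, for $d\ge T$,*
$$\mathrm{Ker}(\mathcal U_1)=\mathrm{Val}(\mathcal U_2)=\gamma_{\rm F}\sqrt T.$$
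*Moreover, a unique matrix $K^\star$ minimizes the worst case of (2) over $\mathcal U_1$. For $d\ge T$, kernel gradient descent with $K^\star$ is minimax optimal for $\mathcal U_2$.*

The proof is in Appendix A and has two ingredients. The first expresses both values through Gram matrices.

**Lemma 1.** *For compact $\mathcal U$,*
$$\mathrm{Ker}(\mathcal U)=\inf_{K\succ0}\ \sup_{u\in\mathcal U}\|u\|_K\sqrt{\operatorname{Tr}K}=\max\big\{\operatorname{Tr}\Sigma^{1/2}:\Sigma\in\operatorname{conv}\{uu^\top:u\in\mathcal U\}\big\}.$$
*If $d\ge T$ and $\mathcal U$ is invariant under orthogonal maps of $\mathbb R^d$, then $\mathrm{Val}(\mathcal U)\ge\max_{u\in\mathcal U}\|u\|_*$.*

This suffices for part 2. It does not explain part 1, because a general kernel can treat $\mathcal U_1$ and $\mathcal U_2$ very differently.

**Example 1.** Let $d=1$, $\Delta_t=u_t-u_{t-1}$, and $\|u\|_K^2=\sum_t\Delta_t^2+(\sum_t(-1)^t\Delta_t)^2$. This is at most $2$ on $\mathcal U_1$. The zigzag $\Delta_t=(-1)^t/\sqrt T$ belongs to $\mathcal U_2$ and has squared norm $T+1$.

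The second ingredient is a family of kernels for which this cannot happen. Call $K$ *Green* if
$$\|u\|_K^2=\sum_{0\le s<t\le T}c_{st}\|u_t-u_s\|^2\qquad\text{with all }c_{st}\ge0.$$
Equivalently, $K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.

**Lemma 2.** *If $K$ is Green, then (a) $\|u\|_K\le V_2(u)\max_j\|a_j\|_K$ for every $u$, and (b) $K^{1/2}$ is Green.*

Duality shows that $K^\star$ is the square root of the covariance of a random walk. That covariance is Green, so $K^\star$ is Green. By (a), its worst comparator in $\mathcal U_2$ is a single step, which already lies in $\mathcal U_1$.

## 4 Linear Losses

We now make Theorem 1 explicit and examine both sides of the threshold $p=2$. The proofs are in Appendix B.

### 4.1 The Optimal Constant without Tuning

The matrix $K^\star$ depends on $T$. A horizon-free substitute comes from integrating to order one half, starting at time 1. This corresponds to the density $1/|\omega|$, with a slowly growing diagonal in place of the tapering used in [1]. Let
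$$b_n=\binom{2n}{n}4^{-n},\qquad k(s,t)=\sum_{j=1}^{\min(s,t)}b_{s-j}b_{t-j},\qquad L_T=\sum_{n=0}^{T-1}b_n^2.\tag{3}$$
Since $b_n^2\le1/(\pi n)$ for $n\ge1$, we have $L_T\le\frac1\pi\ln T+2$.

**Proposition 1.** *For every $T$, the kernel (3) satisfies $\operatorname{Tr}K\le TL_T$ and $\|u\|_K^2\le L_TV_2(u)^2$.*

A black-box parameter-free learner would multiply the resulting bound by another $\sqrt{\ln T}$. To avoid this, we combine a betting argument [8] with the Vovk–Azoury–Warmuth (VAW) forecaster [20, 21]. Given labels $x_1,\dots,x_{t-1}$, VAW predicts $z_t=f(t)$, where $f$ minimizes $\|f\|_{\mathcal H}^2+\sum_{s<t}\|f(s)-x_s\|^2+\|f(t)\|^2$.

> **Algorithm 1.** Input $\epsilon>0$. Set $E_0^i=\epsilon2^{-i-1}$ for $i\ge0$. Let $\chi(z)=e^{-\|z\|^2/2}\sinh(\|z\|)\,z/\|z\|$, with $\chi(0)=0$. On round $t$:
>
> 1. Let $z_t^i$ be the VAW prediction for the kernel $2^{-i}k$, with $k$ as in (3).
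> 2. Play $w_t=\sum_iE_{t-1}^i\,\chi(z_t^i)$ and set $x_t=-g_t$.
> 3. Update $E_t^i=E_{t-1}^i\exp\big(\langle x_t,z_t^i\rangle-\frac12\|z_t^i\|^2\big)$.

**Theorem 2.** *For all $d$, $T$ and $u$, Algorithm 1 guarantees*
$$R_T(u)\le\epsilon+V_2(u)\sqrt T\left(\frac{\ln T}{\pi}+2+\frac32\sqrt{\ln\Big(e+\frac{2V_2(u)T^{3/2}}{\epsilon}\Big)}\right).$$

If $V_2(u)/\epsilon$ is at most polynomial in $T$, the bracket equals $(1+o(1))\gamma_{\rm F}$. Adapting to the comparator and to the horizon therefore costs nothing to first order. For static regret, in contrast, constant regret at the origin costs an unbounded factor [8].

### 4.2 The Price for Path-length

Below $p=2$ the reduction is lossy, and the loss also appears in the actual regret of kernel gradient descent.

**Proposition 2.**

*(a) For $1\le p<2$ and every $d$, $\ \mathrm{Val}(\mathcal U_p)=O(\sqrt T/(2-p))$.*

*(b) Let $\mathcal U=\{u:\max_t\|u_t\|\le M,\ P_T\le P\}$. If $P/M\to\infty$ and $MT/P\to\infty$, then in every dimension*
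$$\mathrm{Ker}(\mathcal U)=\Big(\frac1\pi+o(1)\Big)\sqrt{2MPT}\,\ln\frac{MT}{P}.$$

*(c) If $d>T$, every algorithm $w_t=\sum_{s<t}\alpha_{ts}g_s$ with fixed scalars $\alpha_{ts}$ has worst-case regret at least $(\frac1{2\pi}-o(1))\sqrt T\ln T$ on $\mathcal U_1$.*

Part (b) solves the kernel design problem of [1] to leading order. The best kernel guarantee exceeds the bound of projected gradient descent by the factor $\frac1\pi\ln(MT/P)$.

### 4.3 Small Dimensions and Rougher Comparators

The condition $d\ge T$ can be relaxed considerably if we ask only for the order or the leading constant.

**Proposition 3.** *(a) In every dimension, $\mathrm{Val}(\mathcal U_2)=\Theta(\sqrt T\ln T)$. (b) If $p\ge2$ and $d/\ln T\to\infty$, then $\mathrm{Val}(\mathcal U_p)$ is $1-o(1)$ times its value in dimension $T$.*

For $p>2$, a translation-invariant kernel attains the sharp constant. On $[-\frac12,\frac12]$ define
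$$Q_p(\omega)=\Big(\Gamma\big(1+\tfrac2p\big)\sin\tfrac\pi p\ \sum_{j\in\mathbb Z}|2\pi(\omega+j)|^{-1-2/p}\Big)^{1/2},\qquad\kappa_p=\int_{-1/2}^{1/2}Q_p(\omega)\,d\omega.$$

**Theorem 3.** *Fix $2<p<\infty$ and let $d/\ln T\to\infty$. Then $\mathrm{Val}(\mathcal U_p)=(\kappa_p+o(1))T^{1-1/p}$. Kernel gradient descent with spectral density $T^{-1/p}Q_p$ attains this bound.*

Near zero, $Q_p(\omega)\asymp|\omega|^{-1/2-1/p}$. The density $1/|\omega|$ is thus the member $p=2$ of this family, and integrability fails exactly where the minimax regret acquires its logarithm.

## 5 Curved Losses

Consider losses $\ell_t(w)=f_t(w)+\frac\mu2\|w\|^2$ with $f_t$ convex and 1-Lipschitz, and write $\mathrm{Val}^\mu$ and $\mathrm{Ker}^\mu$ for the corresponding values. Up to additive constants, the case $\mu=1$ includes the squared losses $\frac12\|w-y_t\|^2$ with $\|y_t\|\le1$.

**Theorem 4.** *Let $\mu,V>0$ satisfy $\mu V\le\sqrt T$, and let $n=\min\{T,\sqrt T/(\mu V)\}$. The quantities*

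- *$\mathrm{Ker}^\mu(V\mathcal U_p)$, for any $1\le p\le2$ and $d\ge1$, and*
- *$\mathrm{Val}^\mu(V\mathcal U_2)$, for $d\ge T$,*

*are each equal to $\frac1\pi V\sqrt T\,(\ln n+O(1))$, with an absolute constant in $O(1)$. The lower bounds use only linear $f_t$.*

The proof is in Appendix C. For fixed $\mu$ and $V$, the value is $(\frac1{2\pi}+o(1))V\sqrt T\ln T$. So against quadratic variation, curvature only halves the regret.

Jacobsen et al. [1] ask for a kernel whose effective dimension yields the optimal $\tilde O(T^{1/3}V^{2/3})$ path-length bound for the scalar squared loss. Theorem 4 with $d=p=1$ shows that there is none, in line with [11], and identifies the best that a kernel can do.

## 6 Random Comparators

No algorithm has regret $\tilde O(\sqrt{S_TT})$ against all comparators, where $S_T=\sum_{t=1}^T\|u_t-u_{t-1}\|^2$ is the squared path-length [5]. Such a bound does hold on average under the random-walk model of drift. We let $u$ be random and hidden from the learner, and we allow the losses to depend on its whole path, including the future. Say that $u$ has *orthogonal increments* if $\mathbb E\langle u_s-u_{s-1},u_t-u_{t-1}\rangle=0$ for $s\ne t$. Square-integrable martingales have this property.

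**Theorem 5.** *In every dimension, the minimax expected regret against comparators with orthogonal increments and $\mathbb ES_T\le1$ is exactly $\gamma_{\rm F}\sqrt T$. It remains $(\frac1\pi+o(1))\sqrt T\ln T$ when $d=1$ and $u$ is known to be a random walk with independent $N(0,1/T)$ steps.*

The proof is in Appendix D.

## 7 Discussion

The logarithm that kernel methods lose for path-length is the exact cost of competing with all comparators of the same quadratic variation. From $p=2$ onwards, and in high dimension, no algorithm improves on the reduction of [1].

Two questions remain open. We do not know the leading constant of $\mathrm{Val}(\mathcal U_2)$ in a fixed dimension. We also do not know whether Theorem 2 can adapt to $\sum_t\|g_t\|^2$ while keeping the constant $1/\pi$.

## A Proofs for Section 3 (The Exact Value of the Reduction)

We repeatedly use the fact that every learner has expected loss zero against linear losses with independent, centered gradients.

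### A.1 Proof of Lemma 1

Replacing $K$ by $\eta K$ in (2) and optimizing $\eta$ gives
$$\mathrm{Ker}(\mathcal U)\le\inf_K\sup_{u\in\mathcal U}\tfrac12\big(\|u\|_K^2+\operatorname{Tr}K\big)=\inf_K\sup_{u\in\mathcal U}\|u\|_K\sqrt{\operatorname{Tr}K}.\tag{4}$$
Conversely, let $(K,\psi)$ be a kernel guarantee and let $r\ge0$. Take $g_t=-\xi_te_1$ and $u=r(\operatorname{Tr}K)^{-1/2}K\xi e_1^\top$. Then $\mathbb ER_T(u)=r\sqrt{\operatorname{Tr}K}$ and $\mathbb E\|u\|_K^2=r^2$. Jensen's inequality gives $\psi(r^2)\ge r\sqrt{\operatorname{Tr}K}$, so (4) is an equality.

For $\Sigma\succeq0$ and $K\succ0$, expanding the square shows that
$$\tfrac12\big(\operatorname{Tr}(K^{-1}\Sigma)+\operatorname{Tr}K\big)=\operatorname{Tr}\Sigma^{1/2}+\tfrac12\big\|K^{-1/2}(\Sigma^{1/2}-K)\big\|_F^2.\tag{5}$$
The infimum over $K$ is $\operatorname{Tr}\Sigma^{1/2}$, as one sees from $K=\Sigma^{1/2}+\delta I$ with $\delta\to0$. The left side of (5) is convex in $K$ and affine in $\Sigma$, and $\operatorname{conv}\{uu^\top:u\in\mathcal U\}$ is compact. Sion's minimax theorem, applied to the middle expression in (4), gives the second formula.

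For the last claim, take $g_t=-\xi_te_t$. For any $u\in\mathcal U$, maximizing over orthogonal matrices $O$ gives
$$\max_O\sum_t\langle\xi_te_t,Ou_t\rangle=\Big\|\sum_t\xi_tu_te_t^\top\Big\|_*=\|u\|_*.\qquad\square$$

### A.2 Proof of Lemma 2

(a) Let $\tau_t=V_2(u_1,\dots,u_t)^2$ and $\tau_0=0$. A subsequence attaining $\tau_s$ may be assumed to end at $s$. Appending $t>s$ to it shows that $\|u_t-u_s\|^2\le\tau_t-\tau_s$. Also $\|a_j\|_K^2=\sum_{s<j\le t}c_{st}$. Hence
$$\|u\|_K^2\le\sum_{s<t}c_{st}(\tau_t-\tau_s)=\sum_j(\tau_j-\tau_{j-1})\|a_j\|_K^2\le V_2(u)^2\max_j\|a_j\|_K^2.$$

(b) Let $\lambda=\|K^{-1}\|_{\rm op}$ and $\Pi=I-K^{-1}/\lambda$. The matrix $\Pi$ has spectrum in $[0,1)$, nonnegative entries, and row sums at most 1. So do its powers. Recall that
$$\sqrt{1-x}=1-\sum_{n\ge1}\alpha_nx^n,\qquad\alpha_n\ge0,\qquad\sum_n\alpha_n=1.\tag{6}$$
Therefore $K^{-1/2}=\sqrt\lambda\,(I-\sum_n\alpha_n\Pi^n)$ has nonpositive off-diagonal entries and nonnegative row sums. $\square$

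### A.3 Proof of Theorem 1

**Step 1. The value for $p=1$.** Since $u=\sum_ja_j(u_j-u_{j-1})^\top$, the triangle inequality gives $\sup_{\mathcal U_1}\|u\|_K=\max_j\|a_j\|_K$. By (4),
$$\mathrm{Ker}(\mathcal U_1)=\inf_KF(K)=\inf_K\max_j\|a_j\|_K\sqrt{\operatorname{Tr}K},\qquad F(K)=\tfrac12\big(\max_j\|a_j\|_K^2+\operatorname{Tr}K\big).$$
Each $K$ yields the factorization $A=K^{1/2}(K^{-1/2}A)$. Conversely, each factorization $A=BC$ yields $K=BB^\top\succ0$ with $\|a_j\|_K\le\|Ce_j\|$. So the infimum equals $\gamma_{\rm F}\sqrt T$.

**Step 2. The optimal kernel is Green.** On a sublevel set of $F$, both $\operatorname{Tr}K$ and $\operatorname{Tr}(K^{-1}AA^\top)$ are bounded. Hence $F$ has a minimizer $K^\star\succ0$. By Lemma 1 applied to the $T$ unit steps, there is a probability vector $q$ such that
$$\Sigma=\sum_jq_ja_ja_j^\top=A\operatorname{diag}(q)A^\top$$
satisfies $\operatorname{Tr}\Sigma^{1/2}=\min F$. Then
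$$\tfrac12\big(\operatorname{Tr}((K^\star)^{-1}\Sigma)+\operatorname{Tr}K^\star\big)\le F(K^\star)=\operatorname{Tr}\Sigma^{1/2},$$
and (5) forces $K^\star=\Sigma^{1/2}$. In particular, the minimizer is unique and every $q_j$ is positive. Since $\|u\|_\Sigma^2=\sum_j\|u_j-u_{j-1}\|^2/q_j$, the matrix $\Sigma$ is Green. By Lemma 2(b), so is $K^\star$. We also record that
$$\operatorname{Tr}K^\star=\max_j\|a_j\|_{K^\star}^2=\gamma_{\rm F}\sqrt T.\tag{7}$$
By Lemma 2(a), the bound (2) for $K^\star$ is at most $\gamma_{\rm F}\sqrt T$ on all of $\mathcal U_2$. Since $\mathcal U_1\subseteq\mathcal U_p\subseteq\mathcal U_2$, this proves part 1.

**Step 3. No loss for $p\ge2$.** Each $\|u_t-u_s\|^2$ is linear in $uu^\top$, so $V_p(u)^p$ is a convex function of $uu^\top$ when $p\ge2$. For $d\ge T$, every positive semidefinite $T\times T$ matrix has the form $uu^\top$. Thus $\{uu^\top:u\in\mathcal U_p\}$ is convex, and Lemma 1 gives
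$$\mathrm{Ker}(\mathcal U_p)=\max_{u\in\mathcal U_p}\|u\|_*\le\mathrm{Val}(\mathcal U_p)\le\mathrm{Ker}(\mathcal U_p).$$
This proves part 2. With Step 2, it also proves the optimality of $K^\star$ for $\mathcal U_2$. $\square$

## B Proofs for Section 4 (Linear Losses)

### B.1 Proof of Proposition 1

We prove a more general statement for later use. Identify lower-triangular Toeplitz matrices with power series, so that $A=(1-z)^{-1}$. For $\rho\in[0,1]$, let $C=(1-\rho z)^{-1/2}$, which has coefficients $c_n=\rho^nb_n$. Set $B=AC^{-1}$ and $K_\rho=BB^\top$. We claim that
$$\|u\|_{K_\rho}^2\le V_2(u)^2\sum_{n<T}c_n^2.\tag{8}$$

Since $b_n=\frac1\pi\int_0^1x^n(x(1-x))^{-1/2}dx$, the sequence $c_n$ is nonincreasing and convex. So the numbers $\delta_n=c_{n-1}-c_n$ are nonnegative and nonincreasing, with sum at most 1. We have $K_\rho^{-1}=D^\top D$, where $D=CA^{-1}=1-\sum_{n\ge1}\delta_nz^n$. For $s<t$,
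$$(D^\top D)_{st}=-\delta_{t-s}+\sum_{n=1}^{T-t}\delta_n\delta_{n+t-s}\le0.$$
Also $Da_j=Ce_j$, so the row sums are
$$(D^\top Da_1)_s=c_{s-1}-\sum_{n=1}^{T-s}\delta_nc_{s-1+n}\ge0.$$
Thus $K_\rho$ is Green and $\|a_j\|_{K_\rho}=\|Ce_j\|$. Lemma 2(a) gives (8).

For $\rho=1$ we have $B=C$, so $K_1$ is the kernel (3). Its diagonal entries are $L_t\le L_T$. $\square$

### B.2 Proof of Theorem 2

We need the standard VAW bound in a dimension-free form.

**Lemma 3.** *If $\|x_t\|\le1$ for all $t$, the VAW predictions satisfy, for every sequence $f$,*
$$\sum_t\big(\langle x_t,z_t\rangle-\tfrac12\|z_t\|^2\big)\ge\sum_t\big(\langle x_t,f_t\rangle-\tfrac12\|f_t\|^2\big)-\tfrac12\|f\|_K^2-\tfrac12\ln\det(I+K).$$

*Proof.* Let $K_{<t}$ be the leading $(t-1)\times(t-1)$ block of $K$, and let $k_t=(K_{st})_{s<t}$. Set
$$m_t=\sum_{s<t}\big[(I+K_{<t})^{-1}k_t\big]_s\,x_s,\qquad v_t=K_{tt}-k_t^\top(I+K_{<t})^{-1}k_t\ge0.$$
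Then $z_t=m_t/(1+v_t)$. Successive Schur complements give $\det(I+K)=\prod_t(1+v_t)$ and
$$\sum_t\frac{\|x_t-m_t\|^2}{1+v_t}=\operatorname{Tr}\big(x^\top(I+K)^{-1}x\big)=\min_f\big(\|x-f\|_F^2+\|f\|_K^2\big).$$
The $t$-th term on the left equals
$$\|x_t-z_t\|^2+v_t\|z_t\|^2-\frac{v_t}{1+v_t}\|x_t\|^2\ \ge\ \|x_t-z_t\|^2-\ln(1+v_t).$$
Sum over $t$ and expand the squares. $\square$

*Proof of the theorem.* The series defining $w_t$ converges, because $\|\chi\|\le1$ and $E_t^i\le e^{t/2}E_0^i$. For $\|x\|\le1$, convexity of the exponential and $\cosh r\le e^{r^2/2}$ give
$$\exp\big(\langle x,z\rangle-\tfrac12\|z\|^2\big)\le1+\langle x,\chi(z)\rangle.$$
Hence $\sum_iE_T^i\le\epsilon+\sum_t\langle x_t,w_t\rangle$. Writing $X=\sum_t\langle x_t,u_t\rangle$, we obtain
$$R_T(u)\le\epsilon+X-E_T^i\qquad\text{for every }i.\tag{9}$$

Let $V=V_2(u)$, which we may assume positive, and let $\Lambda=\ln(e+2VT^{3/2}/\epsilon)$. Note that $\|u_t\|\le V$. If $T<\sqrt\Lambda$, then $X\le VT\le V\sqrt{T\Lambda}$ and we are done.

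Otherwise, choose $i$ such that $r=2^{-i}T$ lies in $[\sqrt\Lambda,2\sqrt\Lambda]$, and let $\lambda=r/(V\sqrt T)$. Apply Lemma 3 with kernel $2^{-i}K$ and $f=\lambda u$. By Proposition 1 and $\ln\det(I+2^{-i}K)\le2^{-i}\operatorname{Tr}K$,
$$\ln(E_T^i/E_0^i)\ge\lambda X-r^2/2-rL_T.$$
Moreover, $\lambda E_0^i=\epsilon r^2/(2VT^{3/2})\ge e^{-\Lambda}$. Since $y\ge\lambda^{-1}\ln(\lambda y)$ for $y>0$,
$$X-E_T^i\le\frac{r^2/2+rL_T+\Lambda}{\lambda}=V\sqrt T\Big(L_T+\frac r2+\frac\Lambda r\Big)\le V\sqrt T\Big(L_T+\frac32\sqrt\Lambda\Big).$$
Combine this with (9). $\square$

Only $O(\ln t)$ terms of $w_t$ need to be computed. Indeed, $\|z_s^i\|\le2^{-i}sL_s$, so the terms with $2^i\ge t^2L_t$ have total norm at most $e\epsilon/t^2$. Omitting them adds $O(\epsilon)$ to the bound.

### B.3 Proof of Proposition 2

**(a)** Consider gradient descent with step size $\eta$, started at 0 and projected onto the ball of radius $M$. Its linearized regret is at most $\eta T/2$ plus $1/(2\eta)$ times
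$$\sum_t\big(\|w_t-u_t\|^2-\|w_{t+1}-u_t\|^2\big)=2\langle w_{T+1},u_T\rangle-\|w_{T+1}\|^2-2\sum_{t\ge2}\langle w_t,u_t-u_{t-1}\rangle.$$
For comparators in that ball with path-length at most $P$, this sum is at most $M^2+2MP$. Tuning $\eta$ gives regret $\sqrt{(M^2+2MP)T}$.

Now let $u\in\mathcal U_p$. For $j\ge0$, define $u^j$ by $u_0^j=0$ and
$$u_t^j=\begin{cases}u_t&\text{if }\|u_t-u_{t-1}^j\|>2^{-j},\\ u_{t-1}^j&\text{otherwise.}\end{cases}$$
Then $u^0=0$ and $\|u_t-u_t^j\|\le2^{-j}$. The jumps of $u^j$ are increments of $u$ along a subsequence, each longer than $2^{-j}$, so $V_1(u^j)\le2^{j(p-1)}$. Hence $u=\sum_{j\ge1}(u^j-u^{j-1})$, where the $j$-th term has radius at most $3\cdot2^{-j}$ and path-length at most $2\cdot2^{j(p-1)}$.

Run one tuned learner for each $j$ on the common gradients, and play the sum of their iterates, as in [22]. The regret is at most $\sum_{j\ge1}\sqrt{21\cdot2^{j(p-2)}T}=O(\sqrt T/(2-p))$.

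**(b)** Let $n=MT/P$. For the upper bound, take $K$ block-diagonal, with copies of (3) on consecutive blocks of length $m=\lceil n\ln n\rceil$. Apply Proposition 1 and $V_2^2\le M^2+2MP_T$ within each block. This gives
$$\|u\|_K^2\le L_m\big(M^2\lceil T/m\rceil+2MP\big)=(1+o(1))\,2MPL_m,\qquad\operatorname{Tr}K\le TL_m.$$
Since $L_m\le(\frac1\pi+o(1))\ln n$, Lemma 1 gives the upper bound.

For the lower bound, take $N=\lfloor P/(2M)\rfloor$ blocks of length $m=\lfloor T/N\rfloor\sim2n$. Let $u_t\in\{\pm Me_1\}$ change sign once in each block, at independent uniform positions. Then $u\in\mathcal U$. The matrix $\mathbb E[uu^\top]$ dominates the covariance of $u$, which has $N$ diagonal blocks equal to $\frac{4M^2}mA_m(I-\frac1m\mathbf 1\mathbf 1^\top)A_m^\top$. By Lemma 1, (1) and $\|A_m\|_{\rm op}\le m$,
$$\mathrm{Ker}(\mathcal U)\ge\frac{2MN}{\sqrt m}\big(\|A_m\|_*-m\big)\ge2MN\sqrt m\Big(\frac{\ln m}\pi-1\Big).$$
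Finally, $2MN\sqrt m\sim\sqrt{2MPT}$.

**(c)** We adapt the classical Hilbert-matrix example from the theory of orthogonal series. Let $h=\sqrt T\ln T$ and
$$H_{tj}=\frac{t-j}{\pi((t-j)^2+h^2)}.$$
For $0<\vartheta<2\pi$ we have $\sum_{n\ge1}\frac{n\sin n\vartheta}{n^2+h^2}=\frac{\pi\sinh(h(\pi-\vartheta))}{2\sinh(h\pi)}$. So the symbol of the Toeplitz matrix $H$ has modulus at most 1, and $\|H\|_{\rm op}\le1$. Also $|H_{tj}|\le1/(2\pi h)$.

Let $y_t$ be the rows of $(I-HH^\top)^{1/2}$, and let $\nu^2=1+T/(2\pi h)^2$. Draw $j$ uniformly from $\{1,\dots,T\}$ and set
$$g_t=-\nu^{-1}\big(\sqrt TH_{tj},\,y_t\big)\in\mathbb R^{T+1}.$$
Then $\|g_t\|\le1$, and $\mathbb E\langle g_s,g_t\rangle=0$ for $s\ne t$. Hence the algorithm has expected loss zero. Its expected regret against $a_je_1^\top\in\mathcal U_1$ is
$$\frac1{\nu\sqrt T}\sum_{n=1}^{T-1}\frac{(T-n)\,n}{\pi(n^2+h^2)}=\frac{\sqrt T}{\pi\nu}\Big(\ln\frac Th+O(1)\Big)=\Big(\frac1{2\pi}-o(1)\Big)\sqrt T\ln T.\qquad\square$$

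### B.4 Proof of Proposition 3

**(a)** The upper bound follows from Theorem 1. For the lower bound we use the classical Faber–Schauder tents. It suffices to treat $d=1$ and $T=2^m$, since any extra rounds can carry zero loss.

For each dyadic interval $I=(a,a+2^j]$ with $1\le j\le m$, let $h_I(t)=2^{-j/2}\min(t-a,\,a+2^j-t)$ on $I$ and $h_I(t)=0$ elsewhere. For any choice of signs, $u=\sum_I\pm h_I$ satisfies
$$|u_t-u_s|\le\sum_j\min\big(2^{-j/2}|t-s|,\,2^{j/2}\big)\le7\sqrt{|t-s|},$$
so $V_2(u)\le7\sqrt T$. Take $g_t=-\xi_t$, and give $h_I$ the sign of $\langle\xi,h_I\rangle$. Since $\|h_I\|^2\ge|I|^2/12$, Khintchine's inequality gives $\mathbb E|\langle\xi,h_I\rangle|\ge|I|/5$. The expected regret against $u/(7\sqrt T)$ is therefore at least $m\sqrt T/35$.

**(b)** Let $v\ge1$ be the value in dimension $T$. By Lemma 1 and Theorem 1, it bounds the value in every dimension from above. After an orthogonal map, a maximizer $u\in\mathbb R^{T\times T}$ in Theorem 1 satisfies $\operatorname{Tr}u=v$.

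Let $\Phi\in\mathbb R^{d\times T}$ have independent uniform entries $\pm d^{-1/2}$, and set $g_t=-\Phi e_t$. The variable $Z=\sum_t\langle\Phi e_t,\Phi u_t\rangle$ has mean $v$, and $|Z|\le T^{3/2}$. For $0<\delta<1$ and any fixed $x$, we have $\Pr(\|\Phi x\|^2>(1+\delta)\|x\|^2)\le e^{-d\delta^2/12}$ [23].

Take $\delta^2=60\ln T/d$ and apply a union bound to the vectors $u_t-u_s$. With probability at least $1-T^{-3}$, the sequence $\Phi u_t/\sqrt{1+\delta}$ lies in $\mathcal U_p$. Use it as the comparator on this event, and use 0 otherwise. The expected regret is at least $(v-T^{-3/2})/\sqrt{1+\delta}$. $\square$

### B.5 Proof of Theorem 3

Write $\beta=2/p\in(0,1)$ and $Q=Q_p$. Integrals in $\omega$ are over $[-\frac12,\frac12]$. The identity $\int_0^\infty(1-\cos x)x^{-1-\beta}dx=\frac{\pi}{2\Gamma(1+\beta)\sin(\pi\beta/2)}$ gives
$$\int|1-e^{2\pi in\omega}|^2\,Q(\omega)^2\,d\omega=|n|^\beta,\qquad n\in\mathbb Z.\tag{10}$$

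**Step 1. The kernel has the Green form.** We show that, almost everywhere,
$$1/Q(\omega)=\sum_{n\ge1}c_n|1-e^{2\pi in\omega}|^2\qquad\text{with all }c_n\ge0.\tag{11}$$
By scaling, $|x|^{-1-\beta}$ is a positive multiple of $\int_0^\infty\frac{2a}{a^2+x^2}a^{-1-\beta}da$. Put $z=\cos2\pi\omega$. Poisson summation gives
$$\sum_j\frac{2a}{a^2+4\pi^2(\omega+j)^2}=\frac{\sinh a}{\cosh a-z}.$$
Hence $Q^2=\sum_{l\ge0}m_lz^l$ for $|z|<1$, where $m_l$ is proportional to $\int_0^\infty\tanh(a)(\cosh a)^{-l}a^{-1-\beta}da$. By Cauchy–Schwarz, $(m_l)$ is log-convex.

Kaluza's theorem [24] states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. So $Q^{-2}=m_0^{-1}(1-G(z))$, where $G$ has nonnegative coefficients. They sum to 1, because $Q\to\infty$ as $z\to1$. By (6), $Q^{-1}=m_0^{-1/2}(1-\tilde G(z))$ for another probability generating function $\tilde G$.

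Now $\tilde G(\cos2\pi\omega)=\mathbb E\cos(2\pi N\omega)$, where $N$ is the position of a simple random walk at an independent time with generating function $\tilde G$. This proves (11), with $c_n=\frac12m_0^{-1/2}\Pr(|N|=n)$. Multiplying (11) by $Q^2$ and using (10) gives $\sum_nc_nn^\beta=\kappa_p$.

**Step 2. Upper bound.** Let $K_{st}=\int Q(\omega)e^{2\pi i(s-t)\omega}d\omega$, so that $\operatorname{Tr}K=\kappa_pT$. Extend $u\in\mathcal U_p$ by zero to $\mathbb Z$. By (11) and Parseval's identity,
$$\|u\|_K^2\le\int\frac{\|\hat u(\omega)\|^2}{Q(\omega)}d\omega=\sum_{n\ge1}c_n\sum_{t\in\mathbb Z}\|u_{t+n}-u_t\|^2.$$
There are at most $T$ pairs with $0\le t<t+n\le T$, and they lie on at most $n$ arithmetic progressions. Their increments therefore have $p$-th powers summing to at most $n$. By Hölder's inequality, their squares sum to at most $T^{1-\beta}n^\beta$. At most $2\min(n,T)$ other terms are nonzero, and each is at most 1. Thus, by dominated convergence,
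$$\|u\|_K^2\le T^{1-\beta}\sum_nc_nn^\beta\Big(1+2\min(n/T,1)^{1-\beta}\Big)=(\kappa_p+o(1))T^{1-\beta}.$$
Applying (2) to $T^{-1/p}K$ proves the upper bound.

**Step 3. Lower bound.** By Proposition 3(b), we may take $d=T$. Fix $\lambda>0$, let $h_n$ be the Fourier coefficients of $\min(Q,\lambda)$, and set $u_t=T^{-1/p}(h_{t-s})_{s=1}^T$. By Parseval's identity and (10), for $s,t\ge1$,
$$\|u_t-u_s\|^p\le|t-s|/T,\qquad\|u_t\|^p\le\lambda^p/T.$$
Hence $V_p(u)^p\le1+\lambda^p/T$, while $\|u\|_*\ge\operatorname{Tr}u=h_0T^{1-1/p}$. Apply Theorem 1 and let $T\to\infty$. Then let $\lambda\to\infty$, so that $h_0\to\kappa_p$. $\square$

## C Proofs for Section 5 (Curved Losses)

**Upper bounds.** Let $\theta=\mu V/\sqrt T$. Run VAW with kernel $\theta K$, play $w_t=z_t/\mu$, and use labels $x_t\in-\partial f_t(w_t)$. Convexity and Lemma 3, applied to the sequence $\mu u$, give the kernel guarantee
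$$R_T(u)\le\frac{\mu}{2\theta}\|u\|_K^2+\frac1{2\mu}\ln\det(I+\theta K).\tag{12}$$
If $n=T$, use the kernel (3). By Proposition 1, the right side of (12) is at most $L_TV\sqrt T$ on $V\mathcal U_2$.

Otherwise $n=1/\theta$. Use $K_\rho=BB^\top$ from Appendix B.1 with $\rho=1-1/n$, and let
$$L=\sum_{j\ge0}\rho^{2j}b_j^2\le1+\frac1\pi\ln\frac1{1-\rho^2}\le1+\frac{\ln n}\pi.$$
The Toeplitz matrix $H=(1-z)/(1-\rho z)$ has determinant 1 and satisfies $HB=C$. Its squared row norms are at most $1+\frac{1-\rho}{1+\rho}$. By Hadamard's inequality,
$$\det(I+\theta K_\rho)=\det(HH^\top+\theta CC^\top)\le(1+1/n+\theta L)^T.$$
Together with (8), this bounds the right side of (12) by $(L+\frac12)V\sqrt T$ on $V\mathcal U_2$.

**Lower bounds.** Let $v_i$ be the left singular vectors of $A$, let $m=\lceil T/n\rceil$, and set
$$U=\frac{V\sqrt T}{\pi}\sum_{i=m}^T\frac{v_iv_i^\top}{i}.$$
By (1), $U^2\preceq\frac{V^2}TAA^\top$. We have $\sum_{i=m}^Ti^{-1}\ge\ln(n/2)$, $\ \sum_{i\ge m}i^{-2}\le2n/T$, and $\mu Vn\le\sqrt T$. Therefore
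$$\operatorname{Tr}U-\frac\mu2\operatorname{Tr}U^2\ge\frac{V\sqrt T}\pi\Big(\ln\frac n2-\frac1\pi\Big).\tag{13}$$
In both constructions below, the learner's expected loss is nonnegative, and the comparator's expected loss is the negative of the left side of (13).

For $\mathrm{Val}^\mu$, take $f_t(w)=-\xi_t\langle e_t,w\rangle$ and $u=U\operatorname{diag}(\xi)$. Since $uu^\top=U^2$, we have $\|u_t-u_s\|^2\le V^2(t-s)/T$ for $0\le s<t$. So $u\in V\mathcal U_2$, and $\mathrm{Val}^\mu(V\mathcal U_2)$ is at least (13).

For $\mathrm{Ker}^\mu$, take $f_t(w)=-\xi_t\langle e_1,w\rangle$ and $u=U\xi e_1^\top$. For any kernel guarantee $(K,\psi)$,
$$\mathbb E\|u\|_K^2=\operatorname{Tr}(K^{-1}U^2)\le\frac{V^2}T\sum_j\|a_j\|_K^2\le\max_j\|Va_j\|_K^2.$$
By Jensen's inequality, $\psi(\max_j\|Va_j\|_K^2)$ is at least (13). Hence so is $\mathrm{Ker}^\mu(V\mathcal U_1)$. This proves Theorem 4. $\square$

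## D Proofs for Section 6 (Random Comparators)

**Orthogonal increments.** For such a comparator,
$$\mathbb E\|u\|_K^2=\sum_j\|a_j\|_K^2\,\mathbb E\|u_j-u_{j-1}\|^2.$$
The bound (2) holds pathwise, so (7) shows that $K^\star$ gives $\mathbb ER_T(u)\le\gamma_{\rm F}\sqrt T$.

Conversely, take $g_t=-\xi_te_1$ and $u=K^\star\xi e_1^\top$. Then $\mathbb E[uu^\top]=A\operatorname{diag}(q)A^\top$, so the increments are orthogonal and $\mathbb ES_T=1$. Every learner has expected regret $\operatorname{Tr}K^\star=\gamma_{\rm F}\sqrt T$.

**The Gaussian walk.** Only the lower bound remains. Write $u=A\zeta/\sqrt T$ with $\zeta\sim N(0,I_T)$. Let $m=\lceil\ln T\rceil$ and $n=\lfloor T/m\rfloor$. Let the rows of $J\in\mathbb R^{n\times T}$ be the indicators of $n$ consecutive blocks of length $m$, divided by $\sqrt m$. Take the polar decomposition $JA=HO$, where $H\succeq0$ and $O$ has orthonormal rows. Then $Z=O\zeta\sim N(0,I_n)$.

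By the central limit theorem and equality of variances, a sum of $m$ uniform signs divided by $\sqrt m$ can be coupled with a standard Gaussian so that their correlation $r_m$ tends to 1. Independently for each block $i$, draw such a normalized sum $X_i$ from its conditional law given $Z_i$. Then draw the signs of the block uniformly among those with that sum. The resulting signs $\xi_t$ are independent and uniform. Set $\xi_t=0$ on leftover rounds, and let $g_t=-\xi_t$.

We have $\mathbb E[\xi\mid X,\zeta]=J^\top X$ and $\mathbb E[ZX^\top]=r_mI$. So every learner has
$$\mathbb ER_T(u)=\mathbb E\langle\xi,u\rangle=\frac{\mathbb E[X^\top HZ]}{\sqrt T}=\frac{r_m\|JA\|_*}{\sqrt T}.$$
Finally, $JAJ^\top=mA_n-\frac{m-1}2I$. By (1),
$$\|JA\|_*\ge\|JAJ^\top\|_*\ge mn\Big(\frac{\ln n}\pi-\frac12\Big)=\Big(\frac1\pi-o(1)\Big)T\ln T.$$
This proves Theorem 5. $\square$
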